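# On the Inadmissibility of All Finite-Risk Estimators of a Gaussian Mean with Slowly Decaying Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $Y\sim N(\mu,\Sigma)$ takes values in an infinite-dimensional Hilbert space, with $\Sigma$ known, and $\mu$ is to be estimated under the loss $\langle Q(d-\mu),d-\mu\rangle$. In finite dimensions admissible minimax estimators always exist, and admissibility does not depend on $Q$. We show that both statements fail here. If $\mu$ is unrestricted and the eigenvalues $q_i$ of $\Sigma^{1/2}Q\Sigma^{1/2}$ satisfy $(\sum_{i>n}q_i)^{1/n}\to1$, then *every* estimator with finite risk is inadmissible. An example is the mean function of Brownian motion under integrated squared error. For solid parameter sets whose standardized coordinates tend to zero, we give an index with sharp critical value 2: an admissible estimator with finite risk exists below it and none exists above it. For every $\Sigma$, on the other hand, some $Q$ admits an admissible minimax estimator. Dependence on $Q$ persists in the dominated submodel, where we locate the admissibility threshold for diagonal linear shrinkage estimators with coefficients tending to zero.

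*AMS subject classifications:* 62C15, 62C20, 62C10, 62M09.

*Keywords and phrases:* admissibility; Stein estimation; Gaussian process; quadratic loss.

## 1. Introduction

Let $Y\sim N(\mu,\Sigma)$ be a Gaussian element of an infinite-dimensional separable real Hilbert space $H$, and let the loss for estimating $\mu\in H$ be $\langle Q(d-\mu),d-\mu\rangle$. The covariance $\Sigma$ is known, injective and of trace class, and $Q$ is bounded, positive and injective. Estimates may lie in the completion of $H$ for the loss norm, which is $H$ itself when $Q=I$. Write $q_1\ge q_2\ge\dots>0$ for the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. The estimator $Y$ has constant risk $\sum q_i<\infty$, and restriction to finite-dimensional subproblems shows that it is minimax.

The finite-dimensional problem is well understood. Building on Strawderman (1971), Brown (1971), Berger (1976) and Stein (1981), Strawderman (2003) reduces it to a canonical form and obtains admissible minimax estimators for all $\Sigma$ and $Q$ in dimension at least three. Two facts about admissibility are basic to that theory: proper Bayes estimators are admissible, and an estimator admissible for one $Q$ is admissible for all (see Shinozaki, 1980).

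The canonical form survives in $H$, and so does the construction of minimax estimators that improve on $Y$ (Berger and Wolpert, 1983). This paper asks whether the process of improvement ever ends in an admissible estimator. We show that it does not if

$$\Big(\sum_{i>n}q_i\Big)^{1/n}\longrightarrow 1. \tag{1.1}$$

Under (1.1), every estimator whose risk is finite on $H$ is inadmissible. In particular there is no admissible minimax estimator, and every proper Bayes estimator with finite risk can be improved. Condition (1.1) holds whenever the $q_i$ decay polynomially.

Section 2 gives the canonical form and a general device for improving an estimator. Section 3 proves the inadmissibility theorem. Section 4 shows that its critical constant is sharp and that a change of $Q$ can restore admissible minimax estimators. Section 5 treats linear estimators in the dominated submodel $\mu\in\Sigma^{1/2}H$.

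The closest earlier work concerns particular estimators or classes of estimators. Berger and Wolpert (1983) and Privault and Réveillac (2008) improve on $Y$. Mandelbaum (1984) extends Cohen's (1966) description of the admissible linear estimators to Hilbert space, in a formulation where these are Hilbert–Schmidt. Yano and Komaki (2017) study an approximate notion of admissibility in the sequence model. We know of no earlier result that rules out all finite-risk estimators in this problem. Our positive results use the method of Blyth (1951).

The new technical steps are Lemma 2.2 and the proof of Theorem 3.1. The lemma rests on a change of variables whose infinitesimal form is Stein's identity. It passes a shrinking debt along an infinite chain, an idea familiar from economics (Shell, 1971), and it is similar in spirit to Brown's (1971) link between inadmissibility and transience.

## 2. The Canonical Form and a Method of Improvement

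Let $K$ be the Hilbert space of sequences with $\|x\|_q^2=\sum q_ix_i^2<\infty$. It contains the space $c_0$ of sequences tending to zero. We write $h'x=\sum h_ix_i$ and $|h|^2=h'h$ when $h$ has finitely many nonzero coordinates.

**Lemma 2.1.** *Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma^{1/2}Q\Sigma^{1/2}$ corresponding to $(q_i)$. Put $f_i=\Sigma^{1/2}e_i$ and $Ty=(\langle y,Qf_i\rangle/q_i)_{i\ge1}$.*

(a) *$X=TY$ has independent $N(\theta_i,1)$ coordinates, where $\theta=T\mu$.*

(b) *$\langle Qy,y\rangle=\|Ty\|_q^2$, and $T$ maps $\Sigma^{1/2}H$ onto $\ell^2$.*

(c) *If $(a_i)$ is bounded and the $\varepsilon_i$ are independent fair signs, then $(\varepsilon_ia_i)\in T(H)$ almost surely.*

*Proof.* Since $\Sigma^{1/2}Qf_i=q_ie_i$, the coordinates of $X$ have identity covariance, and $Tf_i$ is the $i$th unit vector. The vectors $Q^{1/2}f_i/\sqrt{q_i}$ are orthonormal, and they are complete because $Q^{1/2}\Sigma^{1/2}$ has dense range. Parseval's identity for $Q^{1/2}y$ gives (b). Finally $\sum\|f_i\|^2=\operatorname{tr}\Sigma<\infty$, so $\sum\varepsilon_ia_if_i$ converges almost surely in $H$. □

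The map $T$ is continuous and injective, so it has a Borel range and a Borel inverse. We may therefore work with $X$, whose law we call $P_\theta$. An estimator is a Borel map $\delta:K\to K$, with risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|_q^2$. The parameter set $\Theta$ is a subset of $K$, and the original problem is $\Theta=T(H)$. Recall that $P_\theta$ and $P_{\theta'}$ are equivalent when $\theta-\theta'\in\ell^2$.

Let $B$ be a finite set of coordinates. A *move* on $B$ consists of a weight $\omega>0$ and a function $h:\mathbb R^B\to\mathbb R^B$ such that $x\mapsto x+h(x)$ is a $C^1$ diffeomorphism of $\mathbb R^B$ with Jacobian determinant $J(x)>0$. We regard $h$ as a function on $K$ whose other coordinates are zero. The *score* of the move is

$$A(x,\theta)=\log\{\omega J(x)\}+h(x)'(\theta-x)-\tfrac12|h(x)|^2 .$$

It is affine in $\theta$. Changing variables in the coordinates $B$ gives, for Borel $F\ge0$,

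$$E_\theta\big[F(X+h(X))\,e^{A(X,\theta)}\big]=\omega\,E_\theta F(X). \tag{2.1}$$

**Lemma 2.2.** *Let $\delta$ be an estimator. For $k\ge k_0$, let the $B_k$ be disjoint finite sets and let $\gamma_k>0$ be summable. For each $k$ take a countable family of moves on $B_k$ of total weight at most 1, and a Borel rule that selects one of them at each $x\in K$. Write $h_k(x)$ and $A_k(x,\theta)$ for the selected move and its score, and put $\Phi_k(x)=x+h_k(x)$. Let $F_k$ be the set of $x$ such that*

$$A_k(x,\delta(x))\ \ge\ \log\frac{\gamma_k}{\gamma_{k+1}}+2+\Big(\gamma_k\sum_{i\in B_k}\frac{h_{k,i}(x)^2}{q_i}\Big)^{1/2}, \tag{2.2}$$

*and let*

$$G_k=\{x:\ x\in F_k,\ \Phi_k(x)\in F_{k+1},\ \Phi_{k+1}(\Phi_k(x))\in F_{k+2},\ \dots\}.$$

*Then there is an estimator $\delta^*$ with*

$$R(\theta,\delta^*)\le R(\theta,\delta)-\gamma_{k_0}P_\theta(G_{k_0})\qquad\text{for all }\theta\in K .$$

*Proof.* Put $\rho_k=\log(\gamma_k/\gamma_{k+1})$ and $\Delta_k=A_k(x,\delta(x))-\rho_k$. For $x\in G_k$ and $i\in B_k$ define

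$$\delta_i^*(x)=\delta_i(x)-\frac{\gamma_k}{\Delta_k}\,\frac{h_{k,i}(x)}{q_i},$$

and in all other cases let $\delta_i^*=\delta_i$. By (2.2), on $G_k$ we have $\Delta_k\ge2$ and $\sum_{i\in B_k}q_i(\delta_i^*-\delta_i)^2\le\gamma_k$. In particular $\|\delta^*-\delta\|_q^2\le\sum\gamma_k$, so $\delta^*$ takes values in $K$.

We have $h_k'(\theta-\delta)=A_k(x,\theta)-\rho_k-\Delta_k$. On $G_k$, the change in the loss from the coordinates $B_k$ is therefore at most

$$\frac{2\gamma_k}{\Delta_k}\,h_k'(\theta-\delta)+\gamma_k
=\frac{2\gamma_k}{\Delta_k}\{A_k(x,\theta)-\rho_k\}-\gamma_k
\le\gamma_{k+1}e^{A_k(x,\theta)}-\gamma_k .$$

The last step uses $(2/\Delta_k)u\le e^u$ for all real $u$.

If $x\in G_k$, then $\Phi_k(x)\in G_{k+1}$. Applying (2.1) to each move, with $F$ the indicator of $G_{k+1}$, and summing over the moves gives

$$E_\theta\big[e^{A_k(X,\theta)};\,G_k\big]\le P_\theta(G_{k+1}).$$

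Hence the change in risk from $B_k$ is at most $\gamma_{k+1}P_\theta(G_{k+1})-\gamma_kP_\theta(G_k)$.

If $R(\theta,\delta)=\infty$ there is nothing to prove. Otherwise the absolute changes in loss sum to at most $2\|\delta^*-\delta\|_q\|\delta-\theta\|_q+\|\delta^*-\delta\|_q^2$, which is integrable. We may thus sum over $k$. The bounds telescope, and $\gamma_k\to0$. □

Note that the lemma requires no smoothness of $\delta$.

## 3. The Case of Slowly Decreasing Weights

For $a\in K$ define

$$S_n(a)=\sum_{i\le n}a_i^2,\qquad r_n(a)=\sum_{i>n}q_ia_i^2,\qquad
\kappa(a)=\liminf_{n\to\infty}\frac{S_n(a)}{\log\{1/r_n(a)\}},$$

with $\kappa(a)=0$ if $r_n(a)$ is eventually zero. The index $\kappa$ compares the information in the first $n$ coordinates with the loss at stake in the others. It is nondecreasing in $(|a_i|)$, and $\kappa(ta)=t^2\kappa(a)$ for $t\neq0$.

Our main result is as follows.

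**Theorem 3.1.** *Suppose $a\in c_0$ and $\kappa(a)>2$. Let $V=(\varepsilon_ia_i)$, where the $\varepsilon_i$ are independent fair signs, and let $\delta$ be any estimator.*

(a) *For almost every value $v$ of $V$ there is an estimator $\delta^*$ with $R(\theta,\delta^*)\le R(\theta,\delta)$ for all $\theta\in K$, and with strict inequality at every $\theta\in v+\ell^2$ where $R(\theta,\delta)<\infty$.*

(b) *There is $\gamma>0$, depending only on $a$ and $(q_i)$, such that for a set of $v$ of probability at least $1/2$ one can also have $R(v,\delta^*)\le R(v,\delta)-\gamma$.*

(c) *If $V\in\Theta$ almost surely, every estimator with finite risk on $\Theta$ is inadmissible on $\Theta$. If $\Theta$ is also bounded in $K$, every estimator is inadmissible.*

We may assume $a_i\ge0$. We first construct the blocks.

**Lemma 3.1.** *Suppose $a\in c_0$ and $\kappa(a)>2$. There exist $b<1/2$, disjoint finite sets $B_k$, numbers $w_k>0$, summable $\gamma_k>0$, and step sizes $s_i\in\{1,\frac12,\frac14,\dots\}$ with the following properties. With $\ell_k=\sum_{i\in B_k}s_ia_i^2$, for all large $k$,*

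$$w_ks_i\le q_i\ \ (i\in B_k),\qquad \ell_k\ge k^2,\qquad \log\frac{\gamma_k}{\gamma_{k+1}}\le b\,\ell_k, \tag{3.1}$$

*and*

$$\gamma_k/(w_k\ell_k)\to0 . \tag{3.2}$$

*Proof.* There is $0<c<1/2$ with $r_n(a)\ge e^{-cS_n(a)}$ for large $n$. In particular $S_n(a)\to\infty$. Choose $c<c'<b<1/2$ and an integer $N\ge2$ with $c'<b(1-1/N)$.

Cut the coordinates into consecutive cells $C_1,C_2,\dots$, ending each cell as soon as its sum of $a_i^2$ reaches 1. These sums tend to 1 because $a\in c_0$. Let $u_m$ be the least $q_i$ in $C_m$. All weights in $C_{m+1}$ are at most $u_m$. So if $n$ is the last index of $C_m$ and $m$ is large,

$$\sum_{j\ge m}u_j\ \ge\ \tfrac12r_n(a)\ \ge\ e^{-(c+o(1))m}. \tag{3.3}$$

Write $k=2^j+t$ with $0\le t<2^j$, and let

$$D_k=\{N2^j(2t+1+2^{j+1}n):\ n\ge0\}.$$

The $D_k$ are disjoint arithmetic progressions of multiples of $N$. Both the first term and the common difference of $D_k$ are at most $2Nk^2$. Since $(u_m)$ is nonincreasing, (3.3) gives

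$$\sum_{m\in D_k,\ m>k^3}u_m\ \ge\ \frac1{2Nk^2}\sum_{m\ge k^3+2Nk^2}u_m\ \ge\ e^{-(c+o(1))k^3}. \tag{3.4}$$

Put $w_k=u_{k^3}$ and $\gamma_k=e^{-c'k^3}$. The block $B_k$ is the union of two groups of cells.

- The first group consists of the $C_m$ with $(k-1)^3<m\le k^3$ and $m$ not divisible by $N$. On these, $s_i=1$.
- The second consists of finitely many $C_m$ with $m\in D_k$ and $m>k^3$, enough to account for half of the first sum in (3.4). On such a cell, $s_i$ is the largest power of $1/2$ not exceeding $u_m/w_k$.

The blocks are disjoint, and $w_ks_i\le q_i$ on $B_k$. The first group gives $\ell_k\ge(1-1/N+o(1))3k^2$, while $\log(\gamma_k/\gamma_{k+1})=(c'+o(1))3k^2$. This proves (3.1). The second group gives $w_k\ell_k\ge e^{-(c+o(1))k^3}$, which proves (3.2). □

*Proof of Theorem 3.1.* We apply Lemma 2.2 with the blocks of Lemma 3.1. Throughout, $k$ is large, how large depending only on $a$ and $(q_i)$. In particular $a_i\le1$ on $B_k$.

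*Step 1: the moves.* Fix a value $v$ of $V$. The *main move* on $B_k$ has weight $1/2$ and

$$h_i(x)=s_i\{a_i\tanh(a_ix_i)-v_i\},\qquad i\in B_k .$$

Each $h_i$ is bounded and nondecreasing in $x_i$, so this is a move, with Jacobian $\prod\{1+s_ia_i^2\operatorname{sech}^2(a_ix_i)\}$.

The other moves are translations. For $l\ge0$, list the $i\in B_k$ with $s_i=2^{-l}$ in nonincreasing order of $a_i$, and let $I(l,j)$ consist of the first $j\geq1$ of them. For every integer vector $z$ indexed by $I(l,j)$, include the move $h=z$ with weight

$$2^{-l-2}\,6^{-j}\,2^{-\sum|z_i|}.$$

Since $\sum_{n\in\mathbb Z}2^{-|n|}=3$, these weights sum to at most $1/2$.

At the point $x$ put $y=\delta(x)-x$. If some pair $(l,j)$ satisfies

$$\sum_{i\in I(l,j)}(y_i^2-24)\ \ge\ 24\cdot2^l\ell_k, \tag{3.5}$$

take the first such pair in a fixed order, and select the translation in which $z_i$ is an integer nearest to $y_i$ (rounding ties down). Otherwise select the main move.

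*Step 2: a selected translation always satisfies (2.2).* Let $U=\sum_{I(l,j)}y_i^2$, so that $U\ge24j+24\cdot2^l\ell_k$. From $|z_i-y_i|\le1/2$ we get

$$z_iy_i-\tfrac12z_i^2-|z_i|\log2-\log6\ \ge\ \tfrac14y_i^2-3 .$$

Therefore

$$A_k(x,\delta(x))\ \ge\ \frac U4-3j-(l+2)\ \ge\ \frac U8+3\cdot2^l\ell_k-(l+2)\ \ge\ \frac U8+\ell_k+2 .$$

Also $|z_i|\le2|y_i|$ and $q_i\ge2^{-l}w_k$ on $I(l,j)$. By (3.2),

$$\gamma_k\sum\frac{z_i^2}{q_i}\ \le\ 4U\,2^l\ell_k\,\frac{\gamma_k}{w_k\ell_k}\ \le\ \frac{U^2}{6}\,\frac{\gamma_k}{w_k\ell_k}\ \le\ \frac{U^2}{64}.$$

Together with (3.1), these bounds give (2.2).

*Step 3: bounds when the main move is selected.* Now (3.5) fails for all $(l,j)$. Summation by parts, using the ordering of the $a_i\le1$, gives

$$\sum_{i\in B_k:\ s_i=2^{-l}}a_i^2(y_i^2-24)\le24\cdot2^l\ell_k .$$

Multiplying by $4^{-l}$ and summing over $l$, we obtain

$$\sum_{i\in B_k}s_i^2a_i^2y_i^2\le72\,\ell_k. \tag{3.6}$$

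Moreover $|h_i|\le2s_ia_i$, so $\sum h_i^2/q_i\le4\ell_k/w_k$. By (3.1) and (3.2), the right side of (2.2) is at most $(b+o(1))\ell_k$. The left side equals

$$-\log2+\sum_{i\in B_k}\xi_i+h'y,\qquad
\xi_i=\log\{1+s_ia_i^2\operatorname{sech}^2(a_ix_i)\}-\tfrac12h_i^2. \tag{3.7}$$

*Step 4: averaging over the signs.* Let $V$ be random and $X\mid V\sim P_V$. Use the moves belonging to $v=V$; the construction is jointly Borel in $(v,x)$. Define

$$X^{(k_0)}=X,\qquad X^{(k+1)}=\Phi_k(X^{(k)}).$$

Because the blocks are disjoint, $X^{(k)}$ agrees with $X$ on $B_k$. It is also a function of $X$ and $(V_i)_{i\notin B_k}$. The same is then true of $y=\delta(X^{(k)})-X^{(k)}$ and of the event $M_k$ that the main move on $B_k$ is selected at $X^{(k)}$.

Given $X$ and $(V_i)_{i\notin B_k}$, the $V_i$ with $i\in B_k$ are independent, with means $a_i\tanh(a_iX_i)$ and variances $a_i^2\operatorname{sech}^2(a_iX_i)$. Thus the coordinates $h_i$ of the main move are conditionally independent and centered, whatever $\delta$ may be. By (3.6),

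$$E[(h'y)^2;\,M_k]\le72\,\ell_k .$$

Unconditionally, the $\xi_i$ in (3.7) are independent and satisfy $|\xi_i|\le2s_ia_i^2$. Their sum therefore has variance at most $4\ell_k$. Let $\beta_i=E\operatorname{sech}^2(a_iX_i)$, which tends to 1 since $a_i\to0$. From $\log(1+u)\ge u-u^2/2$ for $u\geq 0$, and $Eh_i^2=s_i^2a_i^2\beta_i$, we get

$$\sum_{i\in B_k}E\xi_i\ \ge\ \tfrac12\sum_{i\in B_k}s_ia_i^2(\beta_i-a_i^2)=(\tfrac12-o(1))\ell_k .$$

Put $\eta=(1/2-b)/4$. By Steps 2 and 3, for large $k$ the event $X^{(k)}\notin F_k$ requires that $M_k$ occur and that either $|h'y|$ or $|\sum(\xi_i-E\xi_i)|$ exceed $\eta\ell_k$. Chebyshev's inequality bounds its probability by $76/(\eta^2\ell_k)$. Hence, for all large $k_0$,

$$E\,P_V(G_{k_0})\ \ge\ 1-\frac{76}{\eta^2}\sum_{k\ge k_0}k^{-2}, \tag{3.8}$$

where $G_{k_0}$ is the set constructed from $V$.

*Step 5: conclusion.* Letting $k_0\to\infty$ in (3.8) shows that, for almost every $v$, $P_v(G_{k_0})>0$ for some $k_0$. Then $P_\theta(G_{k_0})>0$ for all $\theta\in v+\ell^2$, and Lemma 2.2 gives (a).

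For (b), fix $k_0$ so that the right side of (3.8) is at least $3/4$. Then $P_V(G_{k_0})\ge1/2$ with probability at least $1/2$, and we take $\gamma=\gamma_{k_0}/2$.

The first assertion of (c) follows from (a). For the second, project $\delta$ onto a closed ball of $K$ containing $\Theta$. The projected estimator is at least as good as $\delta$ and has finite risk. □

We now return to the Hilbert space problem.

**Theorem 3.2.** *Suppose (1.1) holds.*

(a) *There is $a\in c_0$ with $\kappa(a)=\infty$.*

(b) *Every estimator of $\mu$ with finite risk on $H$ is dominated by an estimator whose risk is strictly smaller on a dense subset of $H$.*

(c) *No minimax estimator of $\mu\in H$ is admissible.*

*Proof.* Let $\tau_n=\sum_{i>n}q_i$, and let $g(n)$ be the least index with $\tau_{g(n)}\le\tau_n/2$. By (1.1) we can choose $n_1<n_2<\cdots$ so that $n_{j+1}>g(n_j)$ and

$$\log(n/\tau_n)\le8^{-j}n\qquad\text{for all }n\ge n_j .$$

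Put $a_n=2^{-j}$ for $n_j\le n<n_{j+1}$, and $a_n=1$ for $n<n_1$.

Let $n_j\le n<n_{j+1}$ with $j$ large. Then $S_n(a)\ge4^{-j}n$ and $n\ge8^j$. Since $g(n)\le g(n_{j+1})<n_{j+2}$, we also have

$$r_n(a)\ge4^{-j-1}\tau_n/2\ge\tau_n/n .$$

Thus $S_n(a)/\log\{1/r_n(a)\}\ge2^j$, which proves (a).

Part (b) follows from (a), Theorem 3.1(a) and Lemma 2.1, because every translate of $\Sigma^{1/2}H$ is dense in $H$. Part (c) follows because a minimax estimator has risk at most $\sum q_i$. □

**Example 3.1.** Let $Y(t)=\mu(t)+W(t)$ for $0\le t\le1$, where $W$ is standard Brownian motion, and let the loss be $\int_0^1(d-\mu)^2dt$. Then

$$q_i=\{(i-\tfrac12)\pi\}^{-2},\qquad f_i(t)=\sqrt{2q_i}\,\sin\{(i-\tfrac12)\pi t\},$$

and (1.1) holds. No estimator with finite risk is admissible for $\mu\in L^2[0,1]$.

The conclusion is unchanged if $\mu$ is known to be continuous, with estimates still in $L^2[0,1]$. Indeed $a_i=i^{-1/4}$ has $\kappa(a)=\infty$, and every series $\sum\pm a_if_i$ converges uniformly.

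In particular $Y/2$ is inadmissible. It is the posterior mean under a Brownian prior, which is proper, has full support, and gives finite Bayes risk.

**Note.** A Bayes estimator can be strictly improved only on a set of prior probability zero. The usual passage from this fact to admissibility requires more, such as continuity of risk functions or absolute continuity of each $P_\theta$ with respect to the marginal law. Neither holds in Example 3.1.

## 4. The Case of Rapidly Decreasing Weights

We begin with a version of Blyth's argument. Divide the coordinates into consecutive finite blocks, and write $x_{(k)}$ for the $k$th block of $x$. Let $\pi_k$ be a proper prior for $\theta_{(k)}$, with marginal density $m_k$ for $X_{(k)}$. Let $\delta$ estimate each block by its posterior mean. With $\varphi$ the standard normal density of the appropriate dimension, put

$$\Lambda_n=\prod_{k\le n}\frac{\varphi(X_{(k)}-\theta_{(k)})}{m_k(X_{(k)})}.$$

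Let $R_n$ be the part of $R(\theta,\delta)$ contributed by the blocks after the $n$th.

**Lemma 4.1.** *Fix $\theta\in\Theta$ with $R(\theta,\delta)<\infty$. Suppose that, for each $n$, $\Theta$ contains every vector obtained by replacing the first $n$ blocks of $\theta$ with points in the supports of $\pi_1,\dots,\pi_n$. Suppose also that $R_n\Lambda_n\to0$ in $P_\theta$-probability along a subsequence. Then any $\delta^*$ with $R(\cdot,\delta^*)\le R(\cdot,\delta)$ on $\Theta$ equals $\delta$ almost surely under $P_\theta$.*

*Proof.* Draw the first $n$ blocks of the parameter from $\pi_1\times\dots\times\pi_n$, and hold the others at $\theta$. The marginal law of $X$ has density $1/\Lambda_n$ with respect to $P_\theta$. On the first $n$ blocks, $\delta$ is the posterior mean and has finite Bayes risk. On the others its Bayes risk is $R_n$. Comparing the Bayes risks of $\delta^*$ and $\delta$ gives

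$$q_i\,E_\theta\big[(\delta_i^*-\delta_i)^2/\Lambda_n\big]\le R_n$$

for each $i$ in the first $n$ blocks. If $R_n$ is eventually zero we are done. Otherwise divide by $R_n$ and apply Fatou's lemma along a subsequence on which $R_n\Lambda_n\to0$ almost surely. □

Call $\Theta$ *solid* if $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Centered boxes and coordinate ellipsoids are solid. Put $\kappa(\Theta)=\sup_{\theta\in\Theta}\kappa(\theta)$.

**Theorem 4.1.** *Let $\Theta\subset c_0$ be nonempty and solid.*

(a) *If $\kappa(\Theta)>2$, no estimator with finite risk is admissible.*

(b) *If $\kappa(\Theta)<2$, the estimator $\delta\equiv0$ has finite risk and is admissible.*

(c) *If $\Theta$ is a linear space, an admissible estimator with finite risk exists if and only if $\kappa(\Theta)=0$.*

(d) *For $\Theta=c_0$, such an estimator exists if and only if (1.1) fails.*

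*Proof.* Part (a) follows from Theorem 3.1(c).

For (b), fix $\theta\in\Theta$ and use Lemma 4.1 with blocks of size one and point masses at zero. Here $R_n=r_n(\theta)$, and $\log\Lambda_n$ is normal with mean $S_n(\theta)/2$ and variance $S_n(\theta)$. Unless $R_n$ is eventually zero, there are $\kappa'<2$ and a subsequence on which $S_n(\theta)\le\kappa'\log(1/R_n)$. Along it, $\log(R_n\Lambda_n)\to-\infty$ in probability. So an estimator at least as good as $0$ has the same risk as $0$ at every $\theta\in\Theta$.

If $\Theta$ is linear, scaling shows that $\kappa(\Theta)$ is $0$ or $\infty$. This gives (c).

For (d), if (1.1) holds we use Theorem 3.2(a). If it fails, then $\sum_{i>n}q_i\le e^{-cn}$ for some $c>0$ and infinitely many $n$. Each $\theta\in c_0$ is bounded and has $S_n(\theta)=o(n)$, so $\kappa(\theta)=0$. □

**Examples 4.1.** Consider again the problem of Example 3.1.

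(a) *Sobolev ellipsoids.* For $\alpha,M>0$, the set $\Theta=\{\theta:\sum i^{2\alpha}q_i\theta_i^2\le M^2\}$ corresponds to a compact convex subset of $L^2[0,1]$. An admissible estimator exists if and only if $\alpha\ge1$.

Indeed, for $\alpha\ge1$ we have $\Theta\subset\ell^2$ and $\kappa(\Theta)=0$. For $\alpha<1$, choose $\max(0,\alpha-\frac12)<\nu<\frac12$. For small $c>0$, $\Theta$ contains all sign changes of $a_i=ci^{-\nu}$. Since $\kappa(a)=\infty$, Theorem 3.1(c) applies.

(b) *A critical box.* Let $\Theta=\{\theta:|\theta_i|\le c/\sqrt i\text{ for all }i\}$. At a corner, $S_n\sim c^2\log n$ and $r_n$ has exact order $n^{-2}$, so $\kappa(\Theta)=c^2/2$. An admissible estimator exists if $c<2$, and none exists if $c>2$.

We next keep the experiment and the estimator fixed and vary only $Q$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and $(e_i)$ be the eigenvalues and eigenvectors of $\Sigma$, and put $X_i=\langle Y,e_i\rangle/\sigma_i$. Group the coordinates in blocks of six. Let $\delta^S$ apply to each block the Bayes estimator for the prior

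$$\theta_{(k)}\mid\lambda\sim N_6\Big(0,\frac{1-\lambda}{\lambda}I\Big),\qquad\lambda\sim\text{Uniform}(0,1).$$

By Strawderman (1971), this block estimator has unweighted squared error risk at most 6.

**Theorem 4.2.** *Let the parameter space be $H$.*

(a) *For every $\Sigma$ there is a bounded, positive, injective $Q$ under which $\delta^S$ is minimax and admissible.*

(b) *If $(\sum_{i>n}\sigma_i^2)^{1/n}\to1$, there is another such $Q$ under which $\delta^S$ is minimax and inadmissible.*

*Proof.* Given nonincreasing numbers $0<w_k\le\sigma_{6k}^2$, define $Qe_i=(w_k/\sigma_i^2)e_i$ for $i$ in block $k$. Then the $X_i$ are canonical coordinates, and $q_i=w_k$ on block $k$. The risk of $\delta^S$ is at most $6\sum w_k=\sum q_i$, so $\delta^S$ is minimax.

For (b), take $w_k=\sigma_{6k}^2$. Since $6\sum_{k>n}\sigma_{6k}^2\ge\sum_{i\ge6n+6}\sigma_i^2$, condition (1.1) holds and Theorem 3.2 applies.

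For (a), require in addition that

$$w_{n+1}\le\min\Big\{\frac{w_n}2,\ \frac1{n!}\prod_{k\le n}\sigma_{6k}^8\Big\}.$$

Then $R_n\le12w_{n+1}$. For some $c>0$, the block marginal satisfies

$$m(x)=\int_0^1\Big(\frac\lambda{2\pi}\Big)^3e^{-\lambda|x|^2/2}\,d\lambda\ \ge\ c\,(1+|x|^2)^{-4}.$$

Also $1+|X_{(k)}|^2\le(\sigma_1^2+\|Y\|^2)/\sigma_{6k}^2$. Hence $\Lambda_n\le M^n\prod_{k\le n}\sigma_{6k}^{-8}$ for a finite random variable $M$. It follows that $R_n\Lambda_n\le12M^n/n!\to0$ almost surely, for every $\mu\in H$. Lemma 4.1 gives admissibility. □

## 5. Results for the Dominated Case

Now let $\Theta=\ell^2$, that is, $\mu\in\Sigma^{1/2}H$. All the $P_\theta$ are equivalent, and admissible estimators exist for every $Q$. Which estimators are admissible still depends on $Q$.

**Theorem 5.1.** *Let $\Theta=\ell^2$ and $\delta(X)=(\lambda_iX_i)$, where $0\le\lambda_i<1$ and $\lambda_i\to0$.*

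(a) *If $\kappa(\lambda)<4$, then $\delta$ is admissible.*

(b) *If $\kappa(\lambda)>4$, then $\delta$ is inadmissible.*

*Proof.* The risk of $\delta$ is finite on $\ell^2$.

(a) Apply Lemma 4.1 at $\theta=0$ with the priors $N(0,\lambda_i/(1-\lambda_i))$. Then $R_n=r_n(\lambda)$ and

$$\log\Lambda_n=-\tfrac12\sum_{i\le n}\{\log(1-\lambda_i)+\lambda_iX_i^2\}.$$

Under $P_0$ this has mean $(\frac14+o(1))S_n(\lambda)+O(1)$ and variance $S_n(\lambda)/2$. As in Theorem 4.1(b), $R_n\Lambda_n\to0$ in probability along a subsequence. An estimator at least as good as $\delta$ therefore equals $\delta$ almost surely under $P_0$, and so under every $P_\theta$ with $\theta\in\ell^2$.

(b) Apply Lemma 3.1 to $a=\lambda/\sqrt2$. On $B_k$ use the single move $h_i(x)=t_ix_i$, with $t_i=s_i\lambda_i/2$ and weight 1. Its score at $\delta$ is

$$A_k(x,\delta(x))=\sum_{i\in B_k}\Big[\log(1+t_i)-\{t_i(1-\lambda_i)+\tfrac12t_i^2\}x_i^2\Big].$$

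Under $P_0$ the mean is at least $\sum(t_i\lambda_i-t_i^2)\ge\ell_k/2$, and the variance is at most $2\sum t_i^2\le\ell_k$. Furthermore

$$\sum_{i\in B_k}\frac{h_i(X)^2}{q_i}\le\frac1{4w_k}\sum_{i\in B_k}s_i\lambda_i^2X_i^2,$$

and the last sum has mean $2\ell_k$ and variance at most $4\ell_k$. By (3.1), (3.2) and Chebyshev's inequality, $P_0(F_k^c)=O(k^{-2})$.

Here $F_k$ depends only on the coordinates in $B_k$, so $G_{k_0}=\bigcap_{k\ge k_0}F_k$. This set has positive $P_0$-probability for large $k_0$, and Lemma 2.2 applies. □

**Example 5.1.** Let $\lambda_i=c/\sqrt{i+c^2}$ with $c>0$, and let $q_i$ have exact order $i^{-\nu}$ with $\nu>1$. Then $\kappa(\lambda)=c^2/\nu$. The estimator is admissible if $c^2<4\nu$ and inadmissible if $c^2>4\nu$. For Brownian motion under integrated squared error, the threshold is $c=2\sqrt2$.

## 6. Summary and Conclusions

We have examined how much of the admissibility theory for general $\Sigma$ and $Q$ remains true in infinite dimensions. Our findings are these.

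(a) If the mean is unrestricted and (1.1) holds, every estimator with finite risk is inadmissible. In particular no admissible minimax estimator exists.

(b) On solid subsets of $c_0$, an admissible estimator with finite risk exists when $\kappa(\Theta)<2$ and does not exist when $\kappa(\Theta)>2$. For solid linear subspaces of $c_0$ this gives a necessary and sufficient condition. Nonexistence occurs even on compact convex sets.

(c) Admissibility depends on $Q$. For every $\Sigma$, some $Q$ admits an admissible minimax estimator. In the dominated case, the diagonal linear estimators of Theorem 5.1 change from admissible to inadmissible at $\kappa(\lambda)=4$.

We have not settled the boundary cases $\kappa(\Theta)=2$ and $\kappa(\lambda)=4$. Nor have we characterized existence on the whole of $H$ when (1.1) fails, beyond the losses constructed in Theorem 4.2(a).
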